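\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath, amsthm, amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{fact}[thm]{Fact}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{A Short Proof of the 7/3 Bound for Deterministic\\ Online Call Control in Cellular Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In online call control, a wireless network with $\omega$ frequencies receives calls one at a time. It tries to accept as many as it can without repeating a frequency within a cell or in two neighboring cells. Chan, Chin, Han, Lam, Ting and Zhang proved by an amortized analysis that their deterministic algorithm CACO is $7/3$-competitive in cellular networks, when calls are permanent and $\omega$ is a multiple of~7. We give a short counting proof of this theorem. The proof follows a single frequency, the least used of those that all cells share, and compares both the algorithm and the optimum with one independent set. The same count, applied to known multicolorings, improves the ratio $9/4$ for triangle-free cellular networks that are given in advance. It yields $2$ when $6$ divides $\omega$, and $17/9$ when $17$ divides $\omega$.
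\end{abstract}

\textbf{Keywords:} Online algorithms, Call control, Cellular networks, Independent sets

\section{Introduction}

A wireless network serves many calls with few frequencies by reusing each frequency in cells that are far enough apart. When demand is high, some calls have to be turned away, and the \textit{call control problem} asks which ones. The difficulty in deciding online is that one accepted call may later block a call in each of several surrounding cells.

\medskip
\noindent\textbf{Problem Statement:}

A \textit{cellular network} is a set of cells in the hexagonal tiling of the plane. Two cells are \textit{neighbors} if they share a side. A set of cells is \textit{independent} if no two of them are neighbors, and the network is \textit{triangle-free} if no three of its cells are pairwise neighbors.

The network and the frequencies $1,\dots,\omega$ are fixed in advance. The input is a finite sequence $\sigma$ of requests, each located in a cell. Before seeing the next request, an online algorithm must reject the current one or give it a frequency that is \textit{available}, that is, in use neither in its cell nor in a neighboring cell. Calls are permanent: an accepted call keeps its frequency forever. The benefit is the number of accepted calls.

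\medskip
\noindent\textbf{Performance Measure:}

Write $A(\sigma)$ for the benefit of the online algorithm and $O(\sigma)$ for the largest benefit achievable offline. All our upper bounds have the form
\[
O(\sigma)\le \rho\, A(\sigma)\qquad\text{for every }\sigma ,
\]
and we then call the algorithm \textit{$\rho$-competitive}. Such a bound implies that the asymptotic competitive ratio, which considers only sequences with $O(\sigma)\to\infty$, is at most $\rho$ as well.

\medskip
\noindent\textbf{Related Works:}

Greedy call control was analyzed by Pantziou, Pentaris and Spirakis~\cite{PPS02} and, for cellular networks, by Caragiannis, Kaklamanis and Papaioannou~\cite{CKP02}. The latter authors also reached the ratio $16/7$ with a randomized algorithm~\cite{CKP08}.

The algorithm studied here reserves some frequencies for each cell and shares the others greedily. A hybrid of fixed and greedy allocation was used for frequency assignment by Chan, Chin, Ye and Zhang~\cite{CCYZ07}. For deterministic call control in cellular networks, Ye, Han and Zhang~\cite{YHZ10} obtained the asymptotic ratio $5/2$ and a lower bound of~$2$. Chan, Chin, Han, Lam, Ting and Zhang~\cite{CCH10} then proved that a similar algorithm, CACO, is $7/3$-competitive. For triangle-free cellular networks they gave a second algorithm, CACO2, with ratio $9/4$, and a lower bound of $5/3$. The same authors returned to the problem in the journal article~\cite{ZCT12}, whose full text we have not seen. Our comparisons are with the proof in~\cite{CCH10}, which is the simplest earlier proof of the $7/3$ bound known to us.

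\medskip
\noindent\textbf{Our Contributions:}

We give a simpler proof of the $7/3$ theorem, for the same algorithm and under the same assumptions. The proof in~\cite{CCH10} labels cells safe or dangerous according to their load in an optimal solution. It moves surplus from safe cells to dangerous ones, checks that these transfers can be paid for, and bounds the amortized benefit of a dangerous cell by a case analysis that averages over its neighbors. Our proof needs no transfers and never considers the optimal load of an individual cell. It consists of three direct counts and uses no lemma from earlier work. The third count is the familiar domination argument behind the greedy bounds (cf.~\cite{CKP02,PPS02}). What is new is the choice of the sets to which it is applied.

The proof does not depend on how the reserved frequencies are chosen, so the triangle-free case needs no separate competitive analysis. We do not reanalyze CACO2. Instead we run the rule of CACO with reserved sets taken from the multicolorings of Havet~\cite{Havet01} and Havet and \v{Z}erovnik~\cite{HZ02}. This gives the ratio $2$ when $6\mid\omega$, with a self-contained proof, and $17/9$ when $17\mid\omega$, using a cited coloring theorem.

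\section{Call Control in Cellular Networks}

We first recall the algorithm of~\cite{CCH10}. As in that paper, let $\omega=7q$ for a positive integer $q$. Color the hexagonal tiling with $R$, $G$ and $B$ so that neighbors get different colors. Split the frequencies into three sets $F_R$, $F_G$, $F_B$ of size $2q$ and a \textit{shared} set $F_S$ of size $q$. The \textit{reserved} set of a cell $v$ of color $c$ is $F(v)=F_c$.

\begin{algorithm}[H]
\caption{\textbf{CACO}~\cite{CCH10}: serving a request in cell $v$}
\begin{algorithmic}[1]
\If{some frequency of $F(v)$ is available in $v$}
\State use the smallest such frequency
\ElsIf{some frequency of $F_S$ is available in $v$}
\State use the smallest such frequency
\Else
\State reject
\EndIf
\end{algorithmic}
\end{algorithm}

The six positions around a cell form a ring in which consecutive positions touch. This gives the only geometric fact that the analysis needs.

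\begin{fact}\label{fact:three}
An independent set contains at most three neighbors of any cell.
\end{fact}

\begin{thm}[Chan et al.~\cite{CCH10}]\label{thm:main}
For $\omega=7q$, CACO is $7/3$-competitive in every cellular network.
\end{thm}

\begin{proof}
Run CACO on $\sigma$, and let $r_v$ be the number of requests in cell $v$. Choose a shared frequency $f$ that ends up being used in the fewest cells, and let $U$ be the (possibly empty) set of cells using it. Put
\[
W=U\cup\{v: r_v>3q\},\qquad L=\sum_{v\notin W} r_v ,
\]
and let $I$ be a largest independent subset of $W$.

\smallskip
\emph{The optimum.} Any solution uses each frequency at most $|I|$ times in $W$, and accepts at most $L$ calls outside $W$. Hence
\begin{equation}\label{eq:opt}
O(\sigma)\le \omega|I|+L .
\end{equation}

\emph{The algorithm.} No neighbor of $v$ ever uses a frequency of $F(v)$, so $v$ accepts exactly $\min(r_v,2q)$ calls on reserved frequencies. For $v\in W$ this number is $2q$, since a cell takes $f$ only after exhausting its reserved set. For $v\notin W$ it is at least $2r_v/3$, since $r_v\le 3q$. In addition, each of the $q$ shared frequencies carries at least $|U|$ calls. Hence
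\begin{equation}\label{eq:alg}
A(\sigma)\ge q\,(2|W|+|U|)+\tfrac23 L .
\end{equation}

\emph{The independent set.} CACO accepts at most $3q$ calls in a cell, so every cell of $W\setminus U$ has rejected a request. At that moment $f$ was unavailable, so the cell has a neighbor in $U$. Thus, if each cell of $U$ covers itself and its neighbors, all of $I$ is covered. A cell of $U\cap I$ covers exactly one cell of $I$, and a cell of $U\setminus I$ covers at most three by Fact~\ref{fact:three}. Therefore $|I|\le |U|+2|U\setminus I|\le |U|+2(|W|-|I|)$, that is,
\begin{equation}\label{eq:ind}
3|I|\le 2|W|+|U| .
\end{equation}

By \eqref{eq:alg} and \eqref{eq:ind}, $A(\sigma)\ge 3q|I|+\frac23L$. Comparing this with \eqref{eq:opt} term by term gives
\begin{equation}\label{eq:ratio}
O(\sigma)\le \max\Bigl\{\frac{\omega}{3q},\,\frac32\Bigr\}\,A(\sigma),
\end{equation}
and the maximum is $7/3$ when $\omega=7q$.
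\end{proof}

As observed in~\cite{CCH10}, the bound is exact for CACO: of $7q$ requests in a single cell it accepts only $3q$.

The derivation of \eqref{eq:ratio} used neither the colors nor the equality $\omega=7q$. It used only the sizes of the frequency sets and their disjointness, so it also proves the following statement.

\begin{cor}\label{cor:general}
In a cellular network with $\omega$ frequencies, let $F_S$ be a set of $q\ge1$ frequencies. Suppose that each cell $v$ is given a set $F(v)$ of $2q$ frequencies outside $F_S$, and that neighboring cells are given disjoint sets. Then Algorithm~1, run with these sets, is $\max\{\omega/(3q),3/2\}$-competitive.
\end{cor}

For example, for arbitrary $\omega\ge7$ we may take $q=\lfloor\omega/7\rfloor$ and leave at most six frequencies idle. The ratio is then at most $7/3+2/q$, which tends to $7/3$ as $\omega$ grows.

\section{Call Control in Triangle-Free Cellular Networks}

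By Corollary~\ref{cor:general}, the ratio improves if the reserved sets fit into fewer frequencies. This is a coloring question. An \textit{$(a,b)$-coloring} gives each cell $b$ colors out of $a$, so that neighbors have no color in common. Every finite triangle-free cellular network has a $(7,3)$-coloring; this follows from the work of Havet~\cite{Havet01}, and a linear-time construction is given in~\cite{SWZ12}. The next lemma is also known~\cite{Havet01,HZ02}. We include a proof so that the ratio $2$ below rests on no outside result.

\begin{lem}\label{lem:five}
Every finite triangle-free cellular network has a $(5,2)$-coloring.
\end{lem}

\begin{proof}
Identify $R,G,B$ with the integers modulo 3. Around a cell of color $c$, the six positions have colors $c+1$ and $c-1$ alternately. Call a neighbor of color $c+1$ a \textit{successor}, and one of color $c-1$ a \textit{predecessor}. If a cell has one of each, then, as there is no triangle, these two lie on opposite sides of it and are its only neighbors.

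Let $T$ be the set of cells that have a predecessor. Each cell of $T$ has at most one successor. Suppose that $T$ contains a cycle, and direct each edge of the cycle towards the successor. The cycle has as many edges as cells, and at most one edge leaves each cell. So at every cell one edge enters and one leaves, and the cycle runs straight through that cell. Such a cycle cannot close. Hence $T$ induces a forest, which we color properly with two new colors.

Every cell keeps its color $c$. A cell in $T$ also gets its new color, and a cell outside $T$ also gets $c-1$. Two neighbors in $T$ clearly share no color. If a cell of color $c$ lies outside $T$, then its neighbors are all successors. They belong to $T$ and hold $c+1$ and a new color, so again no color is shared.
\end{proof}

\begin{thm}\label{thm:free}
For every finite triangle-free cellular network given in advance, there is a deterministic online algorithm that is $2$-competitive if $6\mid\omega$, and one that is $17/9$-competitive if $17\mid\omega$.
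\end{thm}

\begin{proof}
If $\omega=6q$, split the frequencies into six blocks of size $q$. One block is $F_S$, and the other five stand for the colors of Lemma~\ref{lem:five}. Let $F(v)$ be the union of the two blocks of $v$. Corollary~\ref{cor:general} gives the ratio $6q/(3q)=2$.

If $\omega=17m$, take $F_S$ of size $q=3m$, and let seven blocks of size $2m$ stand for the colors of a $(7,3)$-coloring. Each cell receives $6m=2q$ reserved frequencies, and the ratio is $17m/(9m)=17/9$.
\end{proof}

For other values of $\omega$, leaving a bounded number of frequencies idle adds only a term of order $1/\omega$ to these ratios. Here the reserved sets are computed from the whole network before the first request, whereas CACO2 sets up each cell from its own color and those of its neighbors.

If the network is bipartite and $\omega=5q$, one reserved set for each side suffices, and Corollary~\ref{cor:general} gives $5/3$. The deterministic lower bound of $5/3$ in~\cite{CCH10} uses only a cell and three independent neighbors, which form a bipartite network. So this ratio is optimal for deterministic algorithms on the class of bipartite cellular networks.

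\section{Concluding Remarks}

The $7/3$ bound for CACO comes down to the inequality $3|I|\le 2|W|+|U|$, for an independent subset $I$ and a dominating subset $U$ of a set $W$ of cells. The least used shared frequency supplies $U$, and the coloring of the network only determines how large $q$ can be. We leave open where the best deterministic ratio for large $\omega$ lies between $2$ and $7/3$ in cellular networks, and between $5/3$ and $17/9$ in triangle-free ones.

\end{document}
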